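# The Price of Polynomial Time in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many demonstrations a polynomial-time learner needs to generalize an expert's behavior to new environments. With $d$ reward features and unlimited computation, $\tilde O(d/\epsilon)$ trajectories give KL error $\epsilon$, whatever the number of states. Assuming that learning parity with noise is hard, we show that efficient learners need many more, and we give nearly matching algorithms. Let $B$ be the inverse temperature, $H$ the horizon and $A$ the number of actions. For maximum causal entropy experts, the efficient sample complexity lies between $d^{1-\alpha}B/\epsilon$, for every $\alpha>0$, and $\tilde O(dB\min\{H,B\}/\epsilon)$. For Boltzmann-rational experts, it grows by a further factor $A^{\Theta(H)}$. These two standard models are therefore exponentially far apart, and maximum likelihood is intractable in both. One algorithm, which gives more weight to late decisions, attains both upper bounds without coverage or identifiability assumptions. It also yields a computable reward centroid with guarantees in every target environment. In contrast, the exact Bayesian centroid is hard to approximate on average, even for tabular rewards under the uniform prior.

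## 1 Introduction

Inverse Reinforcement Learning (IRL) [22, 1] explains demonstrations through a reward function. Its main appeal is that a reward can be optimized again after the dynamics or the constraints have changed. Demonstrations rarely determine the reward, however, so the learner must choose among rewards that agree on the data and disagree elsewhere.

The Bayesian answer is to plan with the posterior mean, or *centroid* [23]. Lazzati and Metelli [18] recently designed priors whose centroids have closed forms for the three usual models of behavior. Their construction is tabular, and they identify large state spaces as the main open direction.

Linear reward features remove the *statistical* dependence on the number of states. Whether they do so *efficiently* has remained unknown. Posterior sampling has no general polynomial-time guarantee. The likelihood is not concave, and Schlaginhaufen and Kamgarpour [26] leave open whether it can be maximized efficiently under stochastic dynamics. Their convex alternative has a fast rate, but the rate depends on the conditioning of the instance. For Boltzmann-rational experts, we know of no efficient algorithm with a global guarantee.

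This paper shows that the obstacle is real and nearly determines its size. The table gives the number of trajectories needed for KL error $\epsilon$ in a fresh environment. Theorem 6 states the parameter ranges of the last column.

| Expert | Unlimited time | Polynomial time: sufficient | Polynomial time: necessary |
|---|---|---|---|
| Maximum causal entropy | $\tilde O(d/\epsilon)$ | $\tilde O(dB\min\{H,B\}/\epsilon)$ | $\Omega(d^{1-\alpha}B/\epsilon)$, already for $H=2$ |
| Boltzmann | $\tilde O(d/\epsilon)$ | $\tilde O(dB(10A)^{H-1}/\epsilon)$ | $d^{1-\alpha}BA^{H-2}/(H^2\epsilon)$ |

**Contributions.** The lower bounds assume hardness of Learning Parity with Noise (LPN). The upper bounds are unconditional.

- We prove that Bayesian IRL is hard on average in all three models. The centroid can transfer almost perfectly while no efficient learner does noticeably better than guessing (Section 3).
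- We introduce a stage-weighted likelihood on which online Newton steps converge globally. From the iterates we build a convex set of rewards with a computable centroid (Section 4).
- We prove the bounds in the table, together with an instance-wise transfer guarantee for arbitrary target dynamics and constraints (Section 5).

Appendix A discusses further related work, and Appendices B–D contain the proofs.

## 2 Preliminaries

**Notation.** We write $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$. For integers, $j\equiv b$ means equality modulo 2. A quantity is *negligible* if it vanishes faster than every inverse polynomial.

**Environments.** An environment $\mathcal M$ is an explicitly given Markov decision process with initial state $s_1$, transition kernel $P$, at most $H$ stages, and at most $A\ge2$ actions per state. Each state belongs to one stage, and action sets may vary with the state. Short episodes are padded with single-action, zero-reward states. The environment comes with known features $\phi(s,a)\in\mathbb R^d$ and a known offset $r_0$. Rewards are
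$$r_\theta=r_0+\langle\theta,\phi\rangle,\qquad \theta\in\Theta:=[-1,1]^d .$$
We normalize so that $\sum_h\big(|r_0(s_h,a_h)|+\|\phi(s_h,a_h)\|_1\big)\le1$ along every path. Different environments need share only the parameter $\theta$.

**Models of behavior.** Let $B\ge1$ be the inverse temperature. Set $Q_\theta=Br_\theta+PV_\theta$ and $\pi_\theta(a|s)\propto e^{Q_\theta(s,a)}$, where
$$V_\theta(s)=\log\sum_a e^{Q_\theta(s,a)}\quad\text{(MCE)},\qquad V_\theta(s)=\max_aQ_\theta(s,a)\quad\text{(BIRL)}.$$
MCE is the maximum causal entropy model [30], and BIRL is the Boltzmann model of [23]. The third model, OPT [22], has an exactly optimal expert. The names follow [18].

Let $\mathbb P_\theta^{\mathcal M}$ be the trajectory law of $\pi_\theta$. In the norm $\|\cdot\|_\infty$ on $\theta$, the function $Q_\theta$ is $B$-Lipschitz, $\log\pi_\theta$ is $2B$-Lipschitz, and $\log\mathbb P^{\mathcal M}_\theta$ is $2BH$-Lipschitz.

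**Computation.** A learner is *efficient* if it runs in time polynomial in its input and returns a policy that can be sampled in polynomial time. For our algorithms we count operations on real numbers. The lower bounds use the standard decisional LPN assumption [8].

**Assumption (LPN).** Let $\mathsf s,x\in\{0,1\}^k$ be uniform, and let $y\equiv\langle x,\mathsf s\rangle+e$ with $e\sim\mathrm{Bernoulli}(1/4)$. Given polynomially many independent pairs $(x,y)$ sharing the secret $\mathsf s$, polynomial-size circuits have negligible advantage in distinguishing them from uniform pairs.

## 3 Problem Setting and Existing Methods

We state the two forms of generalization that we study (Section 3.1), then examine what existing methods achieve (Section 3.2).

### 3.1 Problem Setting

The expert has an unknown parameter $\theta_E\in\Theta$ and follows a known model of behavior. The learner sees one trajectory in each of $\mathcal M_1,\dots,\mathcal M_N$. These environments may all be equal or all be different.

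**Prediction.** The environments are i.i.d., and the learner returns a policy for a fresh one. Its *KL risk* is the expected KL divergence from the expert's trajectory law to its own. Its *Hellinger risk* uses $\mathrm{Hel}^2$ instead and is never larger.

**Transfer.** The learner receives an arbitrary target environment and a nonempty compact set $\Pi'$ of allowed policies, for example those meeting a cost constraint. Let $J'_\theta(\pi)$ be the expected total reward there. The loss is $\mathrm{Reg}_{\theta_E}$, where
$$\mathrm{Reg}_\theta(\pi)=\max_{\pi'\in\Pi'}J'_\theta(\pi')-J'_\theta(\pi).$$

### 3.2 Existing Methods

**Likelihood methods [21, 4, 28].** Classical arguments [6, 11] show that these methods need few samples.

**Proposition 1.** *For MCE and BIRL, Bayesian prediction achieves KL risk $O(d\log(4BHN)/N)$. Any parameter whose log-likelihood is within 1 of the maximum achieves the same Hellinger risk after rounding to a grid.*

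**Moment matching [30, 26].** For MCE this is a convex problem. The sharpest analysis we know [26] gives KL error $O(Bd_\star/N)$ after a burn-in. Under deterministic dynamics, $Bd_\star=d$. In general, $d_\star$ and the burn-in are controlled by the inverse of the smallest eigenvalue of a Hessian, and this eigenvalue can be arbitrarily small.

**Centroid methods [23, 5, 18].** Values are linear in the reward, so planning with the posterior mean is Bayes-optimal in every target. Our first result shows that efficient learners cannot approach this performance. For this theorem only, we use the discounted tabular setting of those papers, with the uniform prior and state-dependent action sets.

**Theorem 2 (The Bayesian centroid is hard).** *Assume LPN. Fix one of OPT, MCE and BIRL, a constant temperature at most 1, and a polynomial $N=N(k)\ge k^4$. There is an efficiently samplable discounted environment with two initial states $s_0,s_0'$, whose size and effective horizon $1/(1-\gamma)$ are polynomial in $k$, with the following property.*

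*Draw all rewards $r_E(s,a)$ independently and uniformly from $[-1,1]$, and observe $N$ expert trajectories from $s_0$. Score a policy by $(1-\gamma)V^\pi(s_0';r_E)\in[-1,1]$. Then planning with the centroid has expected score $1-o(1)$, while every efficient learner has expected score $o(1)$.*

In particular, no efficient algorithm estimates the centroid to expected sup-norm error $0.49$. Nor can any efficiently implementable Markov chain mix rapidly on these posteriors. The prior and the model are exactly correct here, and the target differs from the source only in its initial state. The theorem does not conflict with [18], whose closed forms use other priors and a known expert policy.

## 4 Our Approach

The difficulty behind Theorem 2 is that an expert's decision depends on later decisions that the learner seldom sees. We first correct the likelihood for this effect (Section 4.1), then derive the algorithms (Section 4.2).

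### 4.1 A Stage-Weighted Likelihood

Let $\sigma_\theta$ be $\pi_\theta$ for MCE, and a deterministic greedy policy for $Q_\theta$ for BIRL. Define
$$\psi_\theta(s,a)=B\,\mathbb E_{\sigma_\theta}\Big[\sum_{i\ge h}\phi(s_i,a_i)\,\Big|\,s_h=s,a_h=a\Big],\qquad g_\theta(s,a)=\psi_\theta(s,a)-\sum_b\pi_\theta(b|s)\psi_\theta(s,b).$$
Dynamic programming computes both. The vector $g_\theta$ is the usual score $\nabla_\theta\log\pi_\theta$ wherever that gradient exists [21]. We weight the scores by stage and fix a constant $G$:
$$\begin{aligned}
\text{MCE:}&\quad w_h=1+h/H, & G&=1800\,B\min\{H,B\};\\
\text{BIRL:}&\quad w_h=(10A)^{h-1}, & G&=1400\,B\,(10A)^{H-1}.
\end{aligned}$$
An error about later decisions corrupts the early scores, but the later scores detect that same error. With these weights, the second effect outweighs the first.

**Lemma 3.** *Fix an environment and $\theta,\theta_E\in\Theta$. For a trajectory drawn from $\mathbb P_{\theta_E}$, let $X=\langle\theta_E-\theta,\sum_hw_hg_\theta(s_h,a_h)\rangle$. Then*
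$$\mathrm{KL}(\mathbb P_{\theta_E}\|\mathbb P_\theta)\le20\,\mathbb EX\qquad\text{and}\qquad\mathbb EX^2\le G\,\mathbb EX .$$

So from every $\theta$, the weighted score points toward $\theta_E$ on average, and its noise is controlled by its drift. These two facts replace concavity.

### 4.2 Algorithms for Generalizing Behavior

We feed the weighted score to the online Newton step of [15].

> **Algorithm 1.** Set $\theta_1=0$ and $\Sigma_0=I/d$. For $t=1,\dots,N$:
> 1. From the $t$-th trajectory, compute $v_t=G^{-1}\sum_hw_hg_{\theta_t}(s_h,a_h)$.
> 2. Set $\Sigma_t=\Sigma_{t-1}+v_tv_t^\top$.
> 3. Let $\theta_{t+1}$ be the projection of $\theta_t+\Sigma_t^{-1}v_t$ onto $\Theta$ in the norm $\|\cdot\|_{\Sigma_t}$.
>
> For prediction, return $\pi_{\theta_t}$ with $t$ uniform in $\{1,\dots,N\}$.

For transfer, we turn the iterates into a convex substitute for the feasible set. Let $F=\frac1N\sum_tF_t$, where
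$$F_t(\theta)=\mathrm{KL}\big(\mathbb P^{\mathcal M_t}_{\theta_t}\|\mathbb P^{\mathcal M_t}_\theta\big)+\begin{cases}0&\text{(MCE)},\\[2pt] \mathbb E_{\mathbb P_{\theta_t}^{\mathcal M_t}}\sum_h\big(Q_\theta-Q_\theta^{\sigma_{\theta_t}}\big)(s_h,a_h)&\text{(BIRL)}.\end{cases}$$
Here $Q^\sigma_\theta$ is the action value of $\sigma$ under the reward $Br_\theta$. The extra BIRL term is nonnegative and makes $F_t$ convex. Put
$$R_N=G\big(1+d\log(1+NH^2)\big),\qquad \epsilon_N=\begin{cases}R_N/N&\text{(MCE)},\\ 50BH\sqrt{R_N/N}&\text{(BIRL)}.\end{cases}$$

> **Algorithm 2.** Given $\delta\in(0,1)$, run Algorithm 1. Approximate the centroid $\hat c$ of the convex set $\mathcal K=\{\theta\in\Theta:F(\theta)\le2\epsilon_N/\delta\}$ by sampling. In any target, return a policy in $\Pi'$ that maximizes $J'_{\hat c}$.

Both algorithms are efficient. The last step is a single constrained planning problem.

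## 5 Sample Complexity Analysis

**Theorem 4 (Prediction).** *For MCE and BIRL, and for any sequence of environments, even an adaptively chosen one, Algorithm 1 satisfies*
$$\sum_{t=1}^N\mathbb E\,\mathrm{KL}\big(\mathbb P^{\mathcal M_t}_{\theta_E}\|\mathbb P^{\mathcal M_t}_{\theta_t}\big)\le20R_N .$$
*For i.i.d. environments, its KL risk is at most $20R_N/N$.*

The bound has no burn-in. It does not depend on the number of states, on visitation probabilities, or on any eigenvalue.

In an arbitrary target, small regret may be impossible, so we compare with what the data allow. Fix $\mathcal M_1,\dots,\mathcal M_N$ in advance. Consider learners with unlimited computation that see $n$ demonstrations, each in an environment drawn uniformly from this list. In the spirit of [10], define
$$\mathrm{Risk}_n(\theta_E)=\sup_{\theta'\in\Theta}\ \inf_{\hat\pi}\ \max_{\theta\in\{\theta_E,\theta'\}}\mathbb E_\theta\,\mathrm{Reg}_\theta(\hat\pi).$$
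The learner in the infimum is told that the parameter is one of two candidates. Hence $\mathrm{Risk}_n(\theta_E)$ is at most the minimax risk over $\Theta$.

**Theorem 5 (Transfer).** *Let $n=\lfloor\delta/(32\epsilon_N)\rfloor$. With probability at least $1-2\delta$, simultaneously for all targets and constraint sets, the output $\hat\pi$ of Algorithm 2 satisfies*
$$\mathrm{Reg}_{\theta_E}(\hat\pi)\le8(d+1)\,\mathrm{Risk}_n(\theta_E).$$

Suppose $G$ is polynomial. Then any transfer problem that is solvable to regret $\epsilon$ from polynomially many demonstrations (in $1/\epsilon$ and the problem size) is also solvable in polynomial time.

Theorem 4 loses a factor of about $G$ against Proposition 1. Most of this loss is unavoidable.

**Theorem 6 (Lower bounds).** *Assume LPN and fix $\alpha\in(0,1)$. Let $N,A,H,B$ be integer functions of $d$, with $N,A,H$ and $\log B$ polynomially bounded. Consider either of two cases:*

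- *MCE with $H=2$ and $A,B\ge d^\alpha$. Put $\Gamma=B$.*
- *BIRL with $A^{H-1}\ge d^\alpha$. Put $\Gamma=BA^{H-2}$.*

*There is a distribution over polynomial-size environments such that, for $\theta_E$ uniform on $\{0,1\}^d$, every efficient learner has, for all large $d$, Hellinger risk at least*
$$\frac{1}{d^{\alpha}H^2}\min\Big\{1,\frac{d\,\Gamma}{N}\Big\}.$$

The learner may know the distribution and may return any policy. For MCE at constant horizon, the bounds match in $d$, $B$ and $N$ up to $d^\alpha$ and logarithmic factors. For BIRL with polynomial $B$, they give an exact threshold: every inverse-polynomial accuracy is achievable in polynomial time if and only if $A^H$ is polynomial in $d$.

Theorem 6 also answers the tractability question of [26].

**Corollary 7.** *Under LPN, no polynomial-time algorithm maximizes the log-likelihood to within an additive 1. This holds for MCE with $H=2$, and for BIRL with $A=2$ and $B=1$.*

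For MCE, stochastic transitions are essential, since the likelihood is otherwise concave. For BIRL they are not.

**Proposition 8.** *Assume LPN, and let $\theta_E$ be uniform on $\{0,1\}^d$. For BIRL with $A=2$, $B=1$ and $H=2d+1$, there is a distribution over deterministic environments on which $O(d^3)$ demonstrations determine $\theta_E$ with probability $1-o(1)$. Yet from any polynomial number of demonstrations, efficient algorithms have negligible advantage in guessing its first coordinate.*

The reason is that a Boltzmann expert values an action as if it would behave optimally afterwards, and then does not. Its visible choices can therefore depend on a computation in states that it almost never reaches. An MCE expert values the future that it actually follows, which limits how much it can hide.

## 6 Conclusion

Reward features let IRL scale to arbitrary state spaces, but polynomial time costs extra demonstrations. The cost is about the inverse temperature for MCE experts and is exponential in the horizon for Boltzmann experts. A stage-weighted likelihood nearly attains both limits.

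**Limitations and future directions.** Apart from $d^\alpha$ and logarithms, our bounds differ by a factor $\min\{H,B\}$ for MCE and $A\,2^{O(H)}$ for BIRL. We do not claim that Theorem 5 is tight. We assume known dynamics and a correct model of behavior, and we give no rates for OPT. The hard instances are artificial, and it would be useful to find natural conditions that exclude them.

## A Additional Related Work

Generalization across tasks from an optimal demonstrator is studied in repeated IRL [2], in contextual bandits [16], and in online inverse optimization [25, 13]. These works measure lost reward on the tasks presented, and [25] already uses the online Newton step. A $1/N$ rate for a doubly regularized imitation objective appears in [29]. Unlike our results, those of [26] allow misspecification.

That efficiency can cost a polynomial factor in samples was shown in [9]. Noisy parity has been used for lower bounds on hidden Markov models [20] and on exploration [12]. Cryptographic hardness is also known for misspecified imitation [24], posterior sampling with diffusion models [14], and periodic neurons [27]. We borrow the ideas of hiding a parity in unobserved states and of using a periodic function. Combination locks and parity trellises are standard. In our setting the dynamics are known, visited states are fully observed, and the model is correct. The hard function is computed by the expert's own planning.

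## B Proofs for Section 3

### B.1 Proof of Proposition 1

Let $\rho=1/(2BHN)$. Moving $\theta$ by $\rho$ changes the log-likelihood of the dataset by at most 1. The uniform prior gives mass at least $(\rho/2)^d$ to the $\rho$-ball around $\theta_E$. So the mixture likelihood is at least $e^{-1}(\rho/2)^d$ times the true one. By the chain rule, the KL risks of the successive posterior predictions sum to at most $1+d\log(2/\rho)$. Choosing one of them uniformly proves the first claim.

For the second claim, round to a grid of covering radius $\rho$ and size at most $(2/\rho)^d$. The rounded point has likelihood ratio at least $e^{-2}$ against $\theta_E$. For a fixed point of Hellinger risk $h$, the square root of this ratio has mean $(1-h/2)^N$. By Markov's inequality and a union bound, the rounded point has risk above $t$ with probability at most $(2/\rho)^de^{1-Nt/2}$. Integrating over $t$ finishes the proof. ∎

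### B.2 Computing a Parity by Planning

Put $\bar k=k+1$ and $C=5\bar k^2$. For each integer $|j|\le\bar k$, define the affine function
$$f_j(z)=\frac{2(j+\bar k)z+\bar k^2-j^2}{C}=\frac{(z+\bar k)^2-(z-j)^2}{C}.$$
For $z\in[-k,k+\frac12]$ and $b\in\{0,1\}$,
$$\max_{j\equiv b}f_j(z)=\frac{(z+\bar k)^2-\mathrm{dist}(z,2\mathbb Z+b)^2}{C}.\tag{1}$$
Write $|z|_\circ=\mathrm{dist}(z,2\mathbb Z)$. The value of (1) at $b=0$ minus its value at $b=1$ is $\zeta(z)/C$, where
$$\zeta(z)=1-2|z|_\circ,\qquad \zeta(z+1)=-\zeta(z).$$

### B.3 Proof of Theorem 2

**Construction.** Let $n=N^9$ and $q=1/n$, and define $\gamma$ by $\gamma q/(1-\gamma)=C/2$. The states are as follows.

- There are $k$ *key* states, $n$ *pool* states and one *sink*. Each is absorbing and has one action. Let $\theta_i$ be the reward at key state $i$.
- A *selector* has $n$ actions, one leading to each pool state.
- The state $s_0$ has one action, which leads to a uniformly random one of $n$ *roots*. Each root $e$ carries independent uniform labels $x_e\in\{0,1\}^k$ and $c_e\in\{0,\frac12\}$.
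- At root $e$, action $b\in\{0,1\}$ leads to a *gate* $(e,b)$ with probability $q$, and otherwise to the sink.
- Gate $(e,b)$ has an action for each $j\equiv b$ with $|j|\le\bar k$. This action leads to key state $i$ with probability $2(j+\bar k)x_{e,i}/C$, and to the selector with probability $(2(j+\bar k)c_e+\bar k^2-j^2)/C$. These probabilities sum to at most 1. The remaining mass is uniform on the pool.
- The state $s_0'$ has $k$ actions, one leading to each key state.

Trajectories are recorded until absorption. Choosing action $i$ at $s_0'$ scores $\theta_i+O(1-\gamma)$.

**The law of the data.** Let $\tau\in[0,1]$ be the temperature, with $\tau=0$ for OPT. Except with probability $3e^{-n^{1/3}/2}$, the mean pool reward is within $n^{-1/3}$ of 0 and the largest is within $n^{-1/3}$ of 1. Work on this event.

Rewards and entropy bonuses at the selector and the gates change normalized values by $O((1-\gamma)\log n)=O(n^{-1/3})$. So action $j$ at a gate of root $e$ has normalized value $f_j(z_e)+O(n^{-1/3})$, where $z_e=\langle x_e,\theta\rangle+c_e$. By (1), the optimal action values at the root (soft-optimal for MCE) satisfy
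$$Q(e,0)-Q(e,1)=W_e+\zeta(z_e)/2+O(k^2n^{-1/3}).$$
Here $W_e=r_E(e,0)-r_E(e,1)$ has the triangular density on $[-2,2]$ and is independent of the other terms.

In each model, the expert chooses $b=0$ exactly when this difference plus $\tau Y$ is positive, where $Y$ is an independent standard logistic variable. Define
$$f(y)=2\Pr(W_e+\tau Y+y>0)-1,\qquad m_\theta(x,c)=f\big(\zeta(\langle x,\theta\rangle+c)/2\big).$$
The function $f$ is odd, and on $[-\frac12,\frac12]$ its derivative lies between $0.1$ and $1$. In particular, $|m_\theta|\le\frac12$.

Consider an *ideal experiment* in which the $N$ trajectories visit distinct random roots and then go to the sink. Given $\theta$ and the labels, their root actions $b_t$ are independent with $\mathbb E(-1)^{b_t}=m_\theta(x_t,c_t)$. The real and ideal joint laws of the environment, $\theta$ and the data are at total variation distance at most
$$N^2/n+Nq+3e^{-n^{1/3}/2}+O(Nk^2n^{-1/3})=o(1).$$
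It therefore suffices to analyze the ideal experiment.

**The centroid succeeds.** As $z$ runs over $\mathbb R/2\mathbb Z$, the point $(\zeta(z),\zeta(z+\frac12))$ goes once around the square $|u|+|v|=1$ at constant speed. Hence
$$\mathbb E_c\big(m_\theta(x,c)-m_{\theta'}(x,c)\big)^2=\Omega\big(|\langle x,\theta-\theta'\rangle|_\circ^2\big).$$
Pair up the vectors $x$ that differ only in coordinate $i$. In each pair, one vector has $|\langle x,\theta-\theta'\rangle|_\circ\ge|\theta_i-\theta_i'|_\circ/2$. Thus
$$\mathbb E_{x,c}(m_\theta-m_{\theta'})^2=\Omega\big(\max_i|\theta_i-\theta_i'|_\circ^2\big).\tag{2}$$

Let $\hat\theta$ be the least-squares fit of the signs $(-1)^{b_t}$ over a grid of mesh $k^{-3}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all empirical squared losses are within $O(\sqrt{k\log k/N})=o(1/k)$ of their means. Since $m_\theta$ is $k$-Lipschitz in $\theta$, we get $\mathbb E_{x,c}(m_\theta-m_{\hat\theta})^2=o(1/k)$. By (2), every $|\hat\theta_i-\theta_i|_\circ$ is then at most $\eta:=k^{-1/2}$.

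With probability $1-o(1)$, some $\theta_i$ lies in $[1-4\eta,1-3\eta]$. Then some $\hat\theta_i$ lies in $[1-5\eta,1-2\eta]$, and every such index has $\theta_i\ge1-6\eta$. Choosing one gives expected score $1-o(1)$. Planning with the centroid is Bayes-optimal in the real experiment, so it does at least as well.

**Efficient learners fail.** Let $\hat\imath$ be the action sampled from an efficient learner's policy at $s_0'$. Fix $i$. We show that $\mathbb E[\theta_i\mathbf 1\{\hat\imath=i\}]$ is negligible in the ideal experiment.

Take $N$ challenge pairs $(x_t,y_t)$ in dimension $k-1$. Insert a uniform $i$-th coordinate into each $x_t$, and extend the secret by $\mathsf s_i=0$. Assign these vectors to $N$ distinct random roots and draw all other labels at random. Draw $u$ uniformly from $[-1,1)^k$, and sample $b_t$ with
$$\mathbb E(-1)^{b_t}=2(-1)^{y_t}m_u(x_t,c_t).$$
Run the learner on the resulting data, and accept with probability $(1+u_i\mathbf 1\{\hat\imath=i\})/2$.

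Suppose the pairs are LPN samples. Averaging over the noise, the sign $(-1)^{b_t}$ has mean
$$(-1)^{\langle x_t,\mathsf s\rangle}m_u(x_t,c_t)=m_\theta(x_t,c_t),$$
where $\theta\in[-1,1)^k$ is $u+\mathsf s$ reduced modulo 2. This $\theta$ is uniform and $\theta_i=u_i$, so we have reproduced the ideal experiment.

If the pairs are uniform, the learner's input is independent of $u$, and we accept with probability $\frac12$. LPN now gives the claim. The bound is uniform in $i$, because the worst index can be wired into the circuit. Summing over $i$ completes the proof. ∎

## C Proofs for Section 4

This appendix proves Lemma 3. Put $u=\theta_E-\theta$. At a given state $s$, write
$$p=\pi_{\theta_E}(\cdot|s),\qquad q=\pi_\theta(\cdot|s),\qquad\ell=\log(p/q),\qquad x=\langle u,g_\theta(s,\cdot)\rangle .$$
Then $|\ell|\le4B$ and $|x|\le4B$. Unmarked expectations are under the expert's law. We write $x_h,\ell_h$ for the values at $(s_h,a_h)$, so $X=\sum_hw_hx_h$.

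### C.1 The MCE Model

**Two elementary bounds.** Let $\kappa=\mathrm{KL}(p\|q)$. Then
$$\mathbb E_p\ell^2\le6B\kappa,\qquad\mathrm{KL}(q\|p)\le5B\kappa.\tag{3}$$
For the first, $\kappa=\mathbb E_p\varphi(\ell)$ with $\varphi(t)=e^{-t}-1+t\ge t^2/(2+|t|)$. For the second, $\mathrm{KL}(q\|p)=\mathbb E_p\tilde\varphi(\ell)$ with $\tilde\varphi(t)=1-(1+t)e^{-t}$. Both functions vanish at 0, and $\tilde\varphi'/\varphi'=t/(e^t-1)\le1+|t|$.

**The drift.** For trajectories started at $s$, let $K(s)=\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta_E})$ and $L(s)=\mathrm{KL}(\mathbb P_{\theta_E}\|\mathbb P_\theta)$. Put $J=K+L$, $\bar K=PK$ and $W=V_{\theta_E}-V_\theta$. Since $\log\pi_\theta=Q_\theta-V_\theta$,
$$\ell=B\langle u,\phi\rangle+PW-W .$$
Sum this identity along each of the two policies, starting at $s$. It shows that $J(s)$ is $B$ times the inner product of $u$ with a difference of two feature expectations. Hence $J\le4B$.

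Summing along $\pi_\theta$ from $(s,a)$ instead gives $\ell-\bar K=\langle u,\psi_\theta\rangle-W(s)$. The $q$-average of the left side is $-K(s)$. Subtracting averages yields $x=\ell+K(s)-\bar K$. Therefore the tail sums satisfy
$$X_h:=\sum_{i\ge h}x_i=\sum_{i\ge h}\ell_i+K(s_h)+\sum_{i\ge h}\big(K(s_{i+1})-\bar K_i\big),\tag{4}$$
where $\bar K_i=\bar K(s_i,a_i)$ and $K(s_{H+1})=0$. The last sum is a martingale. Since $X=X_1+\frac1H\sum_hX_h$,
$$\mathbb EX=J(s_1)+\frac1H\sum_h\mathbb EJ(s_h).\tag{5}$$
In particular, $\mathbb EX$ bounds the KL divergence in both directions.

**The first sum in (4).** Write $\ell_i=\kappa_i+(\ell_i-\kappa_i)$, where $\kappa_i$ is the value of $\kappa$ at $s_i$. We have
$$\mathbb E\Big(\sum_{i\ge h}\kappa_i\Big)^2\le2\,\mathbb E\sum_{i\ge h}\kappa_iL(s_i)\le8B\,\mathbb EL(s_h).$$
By (3), the martingale $\sum_{i\ge h}(\ell_i-\kappa_i)$ has second moment at most $6B\,\mathbb EL(s_h)$. So $\mathbb E(\sum_{i\ge h}\ell_i)^2\le28B\,\mathbb EL(s_h)$.

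**The last sum in (4).** Its second moment is at most
$$\mathcal V:=\sum_{i=1}^H\mathbb E\big[K(s_{i+1})^2-\bar K_i^2\big].$$
From $K\le4B$ and (5), we get $\mathcal V\le4BH\,\mathbb EX$.

For a bound free of $H$, shift the index, as in total-variance arguments [3]. This gives $\mathcal V\le\sum_i\mathbb E[K(s_i)^2-\bar K_i^2]$. Fix a state, and let $\mu$ and $v$ be the mean and variance of $\bar K$ under $p$. We use (3), Cauchy–Schwarz, and the identity $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$:
$$K(s)-\mu=\mathrm{KL}(q\|p)+\sum_a(q-p)(\bar K-\mu)\le9B\kappa+2\sqrt{\kappa v}.$$
Since $0\le K(s)+\mu\le8B$,
$$K(s)^2-\mathbb E_p\bar K^2\le8B\big(9B\kappa+2\sqrt{\kappa v}\big)-v\le136B^2\kappa .$$
Summing over stages gives $\mathcal V\le136B^2L(s_1)\le136B^2\,\mathbb EX$. Together, the two bounds give $\mathcal V\le136B\min\{H,B\}\,\mathbb EX$.

**Conclusion.** By (4), $\mathbb EX_h^2\le84B\,\mathbb EJ(s_h)+3\mathcal V$. Hence
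$$\mathbb EX^2\le2\,\mathbb EX_1^2+\frac2H\sum_h\mathbb EX_h^2\le168B\,\mathbb EX+12\mathcal V\le G\,\mathbb EX.\qquad∎$$

### C.2 The BIRL Model

**The Huber function.** Let $\omega(t)=\max_{|y|\le1}(yt-y^2/2)$. It equals $t^2/2$ for $|t|\le1$ and $|t|-\frac12$ otherwise. It is convex and even, and $\omega(ct)\le c^2\omega(t)$ for $c\ge1$. Consequently,
$$\omega\Big(\sum_{i\le n}t_i\Big)\le n\sum_{i\le n}\omega(t_i).$$
We also use
$$\omega(t)\le|t|(1-e^{-|t|}),\qquad t^2\le2\max\{1,|t|\}\,\omega(t),\qquad|t|\le\omega(t)+\sqrt{2\omega(t)} .$$

**One state.** Let $D(s)\in[0,4B]$ be the suboptimality of $\sigma_\theta$ at $s$ under the reward $Br_{\theta_E}$, and put $\bar D=PD$. Then $\langle u,\psi_\theta\rangle=Q_{\theta_E}-\bar D-Q_\theta$. At a fixed state, $\ell$ and $Q_{\theta_E}-Q_\theta$ differ by a constant. So
$$x=(\ell-\bar D)-\mathbb E_q(\ell-\bar D).\tag{6}$$
Define the nonnegative quantities
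$$I=\sum_a(p-q)\ell,\qquad T=\sum_a(q-p)_+\bar D,\qquad e=\mathbb E_p\,\omega(\bar D),\qquad Z=I+T+e .$$
Since $(p-q)\ell=\max\{p,q\}|\ell|(1-e^{-|\ell|})$ and $\omega(\bar D)\le\bar D$,
$$\sum_a\max\{p,q\}\,\omega(\ell)\le I,\qquad\mathbb E_q\,\omega(\bar D)\le e+T.\tag{7}$$
We claim that
$$\mathbb E_px\ge\tfrac12(Z-3e),\qquad\omega(D(s))\le3AZ,\qquad\mathbb E_px^2\le64BZ.\tag{8}$$

For the first inequality, (6) gives $\mathbb E_px=I+T-\sum_a(p-q)_+\bar D$. When $p>q$, put $y=1-q/p$, so that $0\le y\le\min\{1,\ell\}$. Then
$$(p-q)\bar D=py\bar D\le py^2/2+p\,\omega(\bar D)\le(p-q)\ell/2+p\,\omega(\bar D).$$
Summing gives $\mathbb E_px\ge I/2+T-e\ge(Z-3e)/2$.

For the second, let $a^*$ maximize $p$ and let $\hat a=\sigma_\theta(s)$, which maximizes $q$. Because $Q_\theta(s,a^*)\le Q_\theta(s,\hat a)$,
$$0\le D(s)=Q_{\theta_E}(s,a^*)-Q_{\theta_E}(s,\hat a)+\bar D(s,\hat a)\le\ell(a^*)-\ell(\hat a)+\bar D(s,\hat a).$$
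Both $p(a^*)$ and $q(\hat a)$ are at least $1/A$, and the two $\ell$ terms cancel if $a^*=\hat a$. So (7) gives $\omega(D(s))\le3A(I+e+T)$.

For the third, (6), (7) and Jensen's inequality give $\mathbb E_p\,\omega(x)\le4(2I+2e+T)\le8Z$. Now use $x^2\le8B\,\omega(x)$.

**Summing over stages.** Let $Z_h$ and $e_h$ be the expectations of $Z$ and $e$ at stage $h$, with $Z_{H+1}=0$. Jensen's inequality and (8) give
$$e_h\le\mathbb E\,\omega(D(s_{h+1}))\le3AZ_{h+1}.$$
Since $w_{h+1}=10Aw_h$,
$$\mathbb EX\ge\frac12\sum_hw_h(Z_h-9AZ_{h+1})\ge\frac1{20}\sum_hw_hZ_h.\tag{9}$$
The chain rule now gives $\mathrm{KL}(\mathbb P_{\theta_E}\|\mathbb P_\theta)\le\sum_hZ_h\le20\,\mathbb EX$. Finally, by Cauchy–Schwarz, (8) and (9),
$$\mathbb EX^2\le\Big(\sum_hw_h\Big)\sum_hw_h\,\mathbb Ex_h^2\le\frac{20}{19}(10A)^{H-1}\cdot1280B\,\mathbb EX\le G\,\mathbb EX.\qquad∎$$

## D Proofs for Section 5

### D.1 Proof of Theorem 4

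Let $u_t=\theta_E-\theta_t$ and $X^{(t)}=G\langle u_t,v_t\rangle$. Projection does not increase the distance to $\theta_E$, so
$$\|u_{t+1}\|^2_{\Sigma_t}\le\|u_t\|^2_{\Sigma_{t-1}}+\langle u_t,v_t\rangle^2-2\langle u_t,v_t\rangle+\|v_t\|^2_{\Sigma_t^{-1}}.$$
We have $\|u_1\|^2_{\Sigma_0}\le1$ and $\|v_t\|_2\le H$. The usual determinant bound [15] gives
$$\sum_t\|v_t\|^2_{\Sigma_t^{-1}}\le\log\frac{\det\Sigma_N}{\det\Sigma_0}\le d\log(1+NH^2).$$
Apply Lemma 3 conditionally on the past and on $\mathcal M_t$. It gives $\mathbb E[2\langle u_t,v_t\rangle-\langle u_t,v_t\rangle^2]\ge\mathbb EX^{(t)}/G$. Telescoping yields
$$\sum_t\mathbb EX^{(t)}\le R_N.\tag{10}$$
The first inequality of Lemma 3 finishes the proof. ∎

### D.2 Proof of Theorem 5

**Convexity.** In both models, $Q_\theta$ and $V_\theta$ are convex in $\theta$, by backward induction. For MCE, $F_t(\theta)$ is $V_\theta(s_1)$ minus an affine function. For BIRL, $F_t$ is an expected sum, under a law independent of $\theta$, of the terms
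$$\Phi_\theta(s)=\log\sum_ae^{Q_\theta(s,a)}-\mathbb E_qQ^{\sigma_{\theta_t}}_\theta(s,\cdot)+\mathbb E_q\log q,\qquad q=\pi_{\theta_t}(\cdot|s).$$
Each term is a convex function minus an affine one. In both cases $F$ is convex and $2BH$-Lipschitz, and dynamic programming evaluates it.

**The true parameter lies in $\mathcal K$.** We show that $\mathbb EF(\theta_E)\le\epsilon_N$. For MCE, this follows from (5) and (10).

For BIRL, fix a round and use the notation of Appendix C.2. By (7),
$$\Phi_{\theta_E}(s)=\mathrm{KL}(q\|p)+\mathbb E_q\bar D\le\min\{8B,\,Z+\sqrt{2Z}\}\le5B\sqrt Z .$$
By (9), the sum of these terms has mean at most $23BH\sqrt{\mathbb EX}$ under the expert's law. The sum lies in $[0,8BH]$. By Pinsker's inequality, passing to $\mathbb P_{\theta_t}$ adds at most $8BH\sqrt{10\,\mathbb EX}$. Thus $F_t(\theta_E)\le50BH\sqrt{\mathbb EX}$, and the claim follows from (10) and Jensen's inequality.

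By Markov's inequality, $F(\theta_E)\le\epsilon_N/\delta$ with probability at least $1-\delta$. Work on this event. Then $\mathcal K$ contains $\theta_E$, and it contains a cube of side $\min\{1,\epsilon_N/(2BH\delta)\}$.

**The centroid.** We use three classical facts about a convex body with centroid $c$ and covariance matrix $S$:

- It contains $c-(\theta-c)/d$ whenever it contains $\theta$ (Minkowski–Radon).
- It contains the ellipsoid $\{\theta:\|\theta-c\|_{S^{-1}}\le1\}$ [17].
- Given a membership oracle and inner and outer balls, it can be sampled almost uniformly in polynomial time [19].

Approximately minimizing $F$ locates an inner ball of $\mathcal K$. As in [7], let $\hat c$ be the average of $O(d/\delta)$ samples. With probability at least $1-\delta$, we have $\|\hat c-c\|_{S^{-1}}\le\frac12$, so $2\hat c-c\in\mathcal K$. By the first fact and convexity, there is then a $\theta'\in\mathcal K$ with
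$$\hat c=\lambda\theta_E+(1-\lambda)\theta',\qquad\lambda=\frac1{2(d+1)} .$$

**Comparison with any learner.** Let $\mathbf P_\theta$ be the joint law of a uniform index $t$ and a trajectory from $\mathbb P^{\mathcal M_t}_\theta$. Define $\hat{\mathbf P}$ in the same way, using $\theta_t$ in $\mathcal M_t$. Then $\mathrm{Hel}^2(\hat{\mathbf P},\mathbf P_\theta)\le F(\theta)$ for every $\theta$. The triangle inequality gives $\mathrm{Hel}^2(\mathbf P_{\theta_E},\mathbf P_{\theta'})\le8\epsilon_N/\delta$. So the $n$-fold products are within total variation $\frac12$.

Fix a target, and let $\pi^\circ$ minimize $\mathrm{Reg}_{\theta_E}+\mathrm{Reg}_{\theta'}$, with minimum $m$. The two product laws overlap in mass at least $\frac12$. Hence the two expected regrets of any learner sum to at least $m/2$, which shows that $m\le4\,\mathrm{Risk}_n(\theta_E)$.

Since $J'_\theta$ is affine in $\theta$, the policy $\hat\pi$ minimizes $\lambda\mathrm{Reg}_{\theta_E}+(1-\lambda)\mathrm{Reg}_{\theta'}$. Comparing it with $\pi^\circ$ gives $\lambda\,\mathrm{Reg}_{\theta_E}(\hat\pi)\le m$. ∎

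### D.3 Proof of Theorem 6

Let $k=\lfloor d^{\alpha/7}\rfloor$ and $q=1/(BH)$, and use the notation of Appendix B.2. Split the coordinates into $n=\lfloor d/k\rfloor$ blocks of size $k$, ignoring any remainder. For each block and each $x\in\{0,1\}^k$ we build an environment. Write $\theta\in\{0,1\}^k$ for that block of $\theta_E$, and put $z=\langle x,\theta\rangle$.

For $b\in\{0,1\}$, *gate $b$* lets the agent choose an integer $j\equiv b$ with $|j|\le\bar k$. It pays $f_j(z)$ and ends the episode. There are at most $k+2$ choices. The initial state has the two actions $b=0,1$, and all rewards not specified are zero.

**The MCE environment.** Action $b$ leads to gate $b$ with probability $q$, and otherwise ends the episode. The gate is a single state, since $A\ge k+2$. Its soft value is
$$B(z+\bar k)^2/C+\log\sum_{j\equiv b}e^{-B(z-j)^2/C}.$$
For large $d$ we have $B/C\ge k$. Up to $O(e^{-k})$, the logarithm is then $0$ if $b\equiv z$, and $\log2-B/C$ otherwise. So, up to a negligible error, the expert favors the action $b\equiv z$ with log-odds $\Delta=q(B/C-\log2)$. Set $\Lambda=0$.

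**The BIRL environment.** Implement each gate as a deterministic tree of depth $h_0=\lceil\log_A(k+2)\rceil\le H-1$, and put $\Lambda=H-1-h_0$. Action $b$ leads into a *lock*, which is a chain of $\Lambda$ states. In each of them, one action continues and the other $A-1$ actions end the episode.

The transition out of the lock (the initial transition, if $\Lambda=0$) has three outcomes:

- with probability $q/2$, it enters gate $b$;
- with probability $q/2$, it enters a uniformly random *pair state* $(i,l)\in\{1,\dots,k\}^2$;
- otherwise, it ends the episode.

Pair state $(i,l)$ has two terminal actions, with rewards
$$-(k^2x_ix_l\theta_i+2\bar kz)/C\qquad\text{and}\qquad-(k^2x_ix_l\theta_l+2\bar kz)/C .$$
Since $\min\{\theta_i,\theta_l\}=\theta_i\theta_l$, the better reward averages to $-(z^2+2\bar kz)/C$. This cancels every dependence of (1) on $\theta$ except through the parity of $z$. Therefore action $b$, and every continuing action in its lock, has
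$$Q_{\theta_E}=\frac{\bar k^2-\mathbf 1\{b\not\equiv z\}}{2CH}\in\Big[0,\frac1{10H}\Big].$$
The initial log-odds are $\Delta=1/(2CH)$. At each lock state, the expert continues with probability at most $e^{1/(10H)}/A$.

**Common properties.** Both environments satisfy the normalization of Section 2. Call the gates and pair states *hidden*. We ignore the negligible error in the MCE case.

(a) A trajectory enters a hidden state with probability at most $2qA^{-\Lambda}$. Moreover, $A^\Lambda/q\ge\Gamma/(k+2)$.

(b) We have $1/(2CH)\le\Delta\le1/(CH)$. The initial action satisfies $\mathbb E(-1)^b=\nu(-1)^z$, where $\nu=\tanh(\Delta/2)\ge1/(6CH)$.

(c) *Censor* a trajectory by cutting it off when it enters a hidden state. The censored law is one of two explicit distributions $\mathbb Q_0,\mathbb Q_1$, according to the parity of $z$. Their likelihood ratio in either direction is at most $e^{2H\Delta}\le3$.

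By (c), a censored trajectory can be generated from a single LPN pair $(x,y)$ with secret $\theta$. Draw it from $(3\mathbb Q_y-\mathbb Q_{1-y})/2$, which is a probability distribution. Since $y$ is the true parity with probability $\frac34$, the result has exactly the required law.

**The hard distribution.** Let $\rho=\min\{1,nA^\Lambda/(4Nq)\}$. With probability $\rho$, choose a block and $x$ uniformly and use the environment above. Otherwise, use an environment with one state and one action.

Condition on the test environment coming from a given block. Let $\mathcal E$ be the event that no demonstration from this block enters a hidden state. By (a), $\Pr(\mathcal E)\ge\frac12$. In the test environment, put $\chi=(-1)^z$, and let $\hat\nu$ be the mean of $(-1)^b$ under the learner's policy.

We claim that $\mathbb E[\hat\nu\chi\mathbf 1_{\mathcal E}]$ is negligible. Given $N+1$ challenge pairs, draw the parameters of all other blocks and simulate their demonstrations directly. Simulate the censored demonstrations of the given block from the first $N$ pairs. If one of them enters a hidden state, output a fair coin. Otherwise the dataset is complete. In that case, run the learner on the environment for $x_{N+1}$, and accept if its sampled first action equals $y_{N+1}$.

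On LPN pairs, the acceptance probability is $\frac12+\frac14\mathbb E[\hat\nu\chi\mathbf 1_{\mathcal E}]$. On uniform pairs it is $\frac12$. This proves the claim.

Looking only at the first action gives $\mathrm{Hel}^2\ge(\hat\nu-\nu\chi)^2/4$. For large $d$, the risk is therefore at least
$$\frac\rho4\Big(\nu^2\Pr(\mathcal E)-2\nu\,\mathbb E[\hat\nu\chi\mathbf 1_{\mathcal E}]\Big)\ge\frac{\rho\nu^2}{10}=\Omega\Big(\frac1{k^6H^2}\min\Big\{1,\frac{d\Gamma}N\Big\}\Big),$$
where the first expression is averaged over the block. Since $k^6=o(d^\alpha)$, the theorem follows. ∎

### D.4 Proof of Corollary 7

By Proposition 1, such an algorithm would give an efficient learner with Hellinger risk $O(d\log d/N)$ whenever the parameters are polynomial. Apply Theorem 6 with $\alpha=\frac12$.

For MCE, take $A=B=d$ and $N=d^3$. The lower bound is $d^{3/2}/(4N)$. For BIRL, take $A=2$, $B=1$, $H=d$ and $N=d^4$. The lower bound is $d^{3/2}/N$. Both contradict the upper bound. ∎

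### D.5 Proof of Proposition 8

Draw $x$ uniformly from $\{0,1\}^d$. Put $\theta=\theta_E$, $z=\langle x,\theta\rangle$ and $\eta=1/(10H)$. Initial action $b$ leads to a two-action lock of length $d$. The lock is followed by $d$ hidden binary choices $a_1,\dots,a_d$, and the state records the running parity of $\langle x,a\rangle$.

Choice $i$ pays $-\eta\theta_i$ if $a_i=0$, and $-\eta(1-\theta_i)$ if $a_i=1$. The last choice pays a further $\eta$ if $\langle x,a\rangle\equiv b$. Any $a\ne\theta$ loses at least $\eta$, so the optimal value is $\eta\,\mathbf 1\{z\equiv b\}$.

The initial action thus has log-odds $\eta$ in favor of the parity of $z$. Distinct parameters give different parities on half of all $x$. By Hoeffding's inequality and a union bound, the parameter that agrees with the most initial actions is $\theta$ with probability $1-o(1)$ after $O(d/\eta^2)=O(d^3)$ demonstrations.

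A trajectory reaches the hidden choices with probability at most $2^{1-d}$, which is negligible. Property (c) of Appendix D.3 holds with $\Delta=\eta$.

Now take challenge pairs in dimension $d-1$. Draw a bit $\theta_1$, prepend a uniform bit $x_1$ to each vector, and add $x_1\theta_1$ to its label. Simulate demonstrations as in Appendix D.3, and accept if the algorithm guesses $\theta_1$. On LPN pairs, the simulation is correct up to a negligible error. On uniform pairs, the algorithm's input is independent of $\theta_1$. A non-negligible guessing advantage would therefore contradict LPN. ∎
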